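# A Topological Minty Theorem and the Singular Set of the Infimum Time Function

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the set $\Sigma$ of points of $\mathbb R^d$ from which a minimal time problem has several optimal directions. The dynamics is a strictly convex body $G$, and the terminal cost is lower semicontinuous and bounded below. When the boundary of $G$ is $C^1$, with no condition on its curvature or on the modulus of continuity of its normal, we prove that $\Sigma$ is locally path connected. For such $G$ and a closed target set, the trace of $\Sigma$ on each bounded component of the complement of the target is path connected, and its uniformly singular parts recover the singular homology of the component. Without smoothness, this trace still has the Čech cohomology of the component. The main tool is that the graph of a submonotone operator with nonempty compact convex values on an open subset of $\mathbb R^d$, for instance the subdifferential of a lower-$C^1$ function, is a locally contractible homology manifold. It follows that the Albano–Cannarsa condition yields a continuous arc of singular points for every modulus of semiconcavity.

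**Keywords** Minimal time function · Infimal convolution · Submonotone operator · Semiconcave function · Propagation of singularities · Medial axis

**Mathematics Subject Classification (2020)** 49J52 · 47H05 · 49L25 · 54C65

## 1 Introduction

Let $G\subset\mathbb R^d$ be a compact strictly convex set with $0\in\operatorname{int}G$ and Minkowski functional $\rho_G$. Let $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded below. As shown by Ivanov and Thibault [14], the infimal convolution
$$T_f(x):=\inf_{y\in\mathbb R^d}\big(f(y)+\rho_G(x-y)\big)\tag{1.1}$$
is the least value of $t+f(\zeta(t))$ over $t\ge0$ and over the solutions of $\dot\zeta\in-G$, $\zeta(0)=x$. Denote by $\Pi_f(x)$ the set of minimizers in (1.1). On the open set $\Omega:=\{T_f<f\}$ the optimal velocities are the opposites of the elements of
$$V(x):=\Big\{\frac{x-y}{\rho_G(x-y)}:\ y\in\Pi_f(x)\Big\}.$$
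We are interested in the *singular set* and its uniformly singular parts,
$$\Sigma:=\{x\in\Omega:\operatorname{diam}V(x)>0\},\qquad \Sigma_\lambda:=\{x\in\Omega:\operatorname{diam}V(x)\ge\lambda\}\quad(\lambda>0).$$
By [14, Theorem 3.1] the Fréchet subdifferential $\partial^FT_f$ is empty on $\Sigma$, so the formulas of that paper leave the structure of $\Sigma$ open. When $f$ is the indicator function $\psi_C$ of a closed set $C$, we write $T_C$, and $\Sigma$ is the medial axis of $\mathbb R^d\setminus C$. The sets $\Sigma_\lambda$ are then analogues of the $\lambda$-medial axes of [10].

For the Euclidean ball, arcs in $\Sigma$ were studied by Veselý [23], and Lieutier [16] proved that a bounded open set has the homotopy type of its medial axis. The latter result was extended to Riemannian manifolds in [3]. Cannarsa, Cheng and Fathi [7] obtained local contractibility and the homotopy type of the singular set for Tonelli Hamiltonians; see [8] for recent work in that setting. Albano and Cannarsa [2] gave a condition under which a singularity of a semiconcave function with *linear* modulus propagates along a Lipschitz arc.

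These results rest on quadratic estimates. In particular, a linear modulus makes the graph of the superdifferential a Lipschitz manifold, by Minty's parametrization [18, 20]. No such estimate holds when $G$ is merely smooth, already for the $\ell_q$ ball with $1<q<2$. For nonlinear moduli, propagation was studied in [4] and [1], but to our knowledge no continuous singular arc has been obtained for an arbitrary modulus.

We prove the following.

1. The graph of a submonotone operator (defined in Section 2) is a locally contractible homology manifold (Theorem 4.1). No rate is required in the definition of submonotonicity.
2. The condition of Albano and Cannarsa gives a continuous singular arc for every modulus of semiconcavity (Corollary 4.2).
3. If $G$ is smooth, $\Sigma$ is locally path connected (Theorem 5.1). If moreover $f=\psi_C$ and $O$ is a bounded component of $\mathbb R^d\setminus C$, then $\Sigma\cap O$ is path connected and $\varinjlim_{\lambda\downarrow0}H_*(\Sigma_\lambda\cap O)\cong H_*(O)$ (Theorem 5.2).
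4. For such $f$ and $O$, and without smoothness of $G$, the sets $\Sigma\cap O$ and $O$ have the same Čech cohomology (Theorem 5.3).

The last two statements are homological. We do not prove that $\Sigma\cap O$ has the homotopy type of $O$, nor that $\Sigma$ is locally contractible.

Section 2 collects notation and the topological results that we use. Section 3 contains the key step, a selection theorem for approximate zeros of almost monotone maps. Section 4 treats submonotone operators, and Section 5 returns to $T_f$.

## 2 Preliminaries

The assumptions on $G$ and $f$ made above are kept throughout. We write $|\cdot|$ for the Euclidean norm and $\mathbb B^m$ for the closed unit ball of $\mathbb R^m$. An *arc* is an injective continuous path.

The function $T_f$ is Lipschitz, with $T_f(x')-T_f(x)\le\rho_G(x'-x)$ [14, Proposition 3.1]. The mapping $\Pi_f$ is locally bounded, with nonempty values and closed graph. If $y\in\Pi_f(x)$, then $f(y)=T_f(x)-\rho_G(x-y)\le T_f(y)$, so $y\notin\Omega$. Hence $V$ is upper semicontinuous (usc) on $\Omega$, with nonempty compact values in $\operatorname{bd}G$.

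**Lemma 2.1** *Let $b\in\operatorname{bd}G$, $s>0$ and $[x-sb,x]\subset\Omega$. Then $b\in V(x)$ if and only if $T_f(x-sb)=T_f(x)-s$. In that case $V(x-sb)=\{b\}$.*

*Proof* If $b$ is given by $y\in\Pi_f(x)$, then $x-sb\in[y,x]$ because $y\notin\Omega$, and the equality is [14, Proposition 3.3]. Conversely, assume the equality and take any $y\in\Pi_f(x-sb)$. Then
$$T_f(x)=f(y)+\rho_G(x-sb-y)+\rho_G(sb)\ge f(y)+\rho_G(x-y)\ge T_f(x).$$
Thus $y\in\Pi_f(x)$, and by strict convexity $x-sb-y$ is a positive multiple of $b$. □

Let $U\subset\mathbb R^d$ be open. By a *submonotone operator* on $U$ we mean an usc mapping $A:U\rightrightarrows\mathbb R^d$ with nonempty compact convex values such that, for each $\eta>0$, every point of $U$ has a neighborhood on which
$$\langle p-q,x-y\rangle\ge-\eta|x-y|\qquad\text{for } p\in A(x),\ q\in A(y).$$
This is the strict submonotonicity of Spingarn [22]. It holds for the subdifferential of every lower-$C^1$, or approximately convex, function [11, 22]. Equivalently, it holds for $-\partial^+u$, where $\partial^+u$ is the superdifferential of a function $u$ which is locally semiconcave with an arbitrary modulus [9, Section 3.3].

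We call $G$ *smooth* if $\rho_G$ is $C^1$ away from the origin. The polar $G^o$ is then strictly convex, and $\nabla\rho_G$ is a homeomorphism of $\operatorname{bd}G$ onto $\operatorname{bd}G^o$. In this case we put
$$D(x):=\operatorname{conv}\nabla\rho_G(V(x))\subset G^o,\qquad x\in\Omega.$$

**Lemma 2.2** *If $G$ is smooth, then $-D$ is submonotone on $\Omega$ and $\Sigma=\{x\in\Omega:\partial^FT_f(x)=\emptyset\}$.*

*Proof* The mapping $D$ is usc with compact convex values. For $y\in\Pi_f(x)$ we have $T_f(x')-T_f(x)\le\rho_G(x'-y)-\rho_G(x-y)$. Locally in $x$, the vectors $x-y$ stay in a compact set not containing $0$. So for each $\eta>0$, every point of $\Omega$ has a neighborhood on which
$$T_f(x')-T_f(x)\le\langle p,x'-x\rangle+\eta|x'-x|\qquad\text{for all }p\in D(x).\tag{2.1}$$
Exchanging $x$ and $x'$ and adding gives submonotonicity.

By (2.1), a Fréchet subgradient at $x$ must equal every element of $D(x)$. Conversely, if $D(x)=\{p\}$, then (2.1) with $x,x'$ exchanged and the upper semicontinuity of $D$ give $p\in\partial^FT_f(x)$. □

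**Lemma 2.3** *Let $A$ map the closed ball with center $x$ and radius $r$ in $\mathbb R^m$ continuously into $\mathbb R^m$. If $\beta\ge0$ and $\langle A(y),y-x\rangle\ge-\beta r$ whenever $|y-x|=r$, then $|A(y)|\le\beta$ at some point of the ball.*

*Proof* The field $A(y)+\beta(y-x)/r$ has nonnegative inner product with $y-x$ on the sphere. By Brouwer's theorem it vanishes somewhere in the ball. □

An *ENR* is a locally compact, locally contractible subset of a Euclidean space. Such a set is a retract of one of its neighborhoods. It is a *homology $d$-manifold* if all its local integral homology groups are those of $\mathbb R^d$. We write $H_*$ for singular homology and $H_c^*$ for sheaf cohomology with compact supports. Three known results will be used.

**(T1)** (Begle [5], Petersen [19], Grove, Petersen and Wu [12].) Let closed connected $d$-manifolds $M_j$, lying in a compact metric space, converge in the Hausdorff metric to a finite-dimensional compact set $M$. Assume that for each $\varepsilon>0$ there is $\delta>0$, independent of $j$, such that every $\delta$-ball of $M_j$ is contractible in the concentric $\varepsilon$-ball of $M_j$. Then $M$ is a locally contractible homology $d$-manifold.

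**(T2)** (Lacher [15].) A proper surjection between ENRs with contractible fibers is a homotopy equivalence over every open subset of its range.

**(T3)** (Duality, [6, Section V.9].) Let $N$ be an ENR homology $d$-manifold with orientation system $\mathcal O$, let $Z\subset N$ be closed, and let $\mathcal L$ be a local coefficient system on $N$. Then $H_i(N,N\setminus Z;\mathcal L)\cong H_c^{d-i}(Z;\mathcal O\otimes\mathcal L)$.

## 3 Continuous Selections of Approximate Zeros

We say that a continuous map $A:\mathbb B^m\to\mathbb B^m$ is *$\eta$-admissible* if
$$\langle A(y)-A(z),y-z\rangle\ge-\eta|y-z|\quad\text{and}\quad\langle A(y),y\rangle\ge-\eta\qquad\text{for all }y,z\in\mathbb B^m.$$

An average of approximate zeros of such a map need not be an approximate zero. One may try to correct it at successively smaller scales, but each scale costs an error, and these errors need not be summable. The proof below uses instead that, near the average, *one component* of $A$ is small. Each correction therefore removes a dimension, and $m$ corrections suffice. The number $\eta$ obtained does not depend on any modulus of continuity of $A$.

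**Theorem 3.1** *For all integers $m,k\ge0$ and all $\varepsilon\in\,]0,1[$ there is $\eta=\eta(m,k,\varepsilon)\in\,]0,\varepsilon[$ with the following property. Let $K$ be a compact polyhedron of dimension at most $k$, and $K_0$ a possibly empty subpolyhedron. Let $(\xi,y)\mapsto A_\xi(y)$ be continuous on $K\times\mathbb B^m$, with each $A_\xi$ being $\eta$-admissible. Then every continuous $g:K_0\to\eta\mathbb B^m$ with $|A_\xi(g(\xi))|\le\eta$ on $K_0$ has a continuous extension $z:K\to\varepsilon\mathbb B^m$ with $|A_\xi(z(\xi))|\le\varepsilon$ on $K$.*

*Proof* We argue by induction on $m$, the case $m=0$ being trivial. Let $m\ge1$. Put $\varepsilon_k:=\varepsilon$ and, for $i=k,\dots,0$,
$$\theta_i:=\frac{\varepsilon_i}{10(k+2)},\qquad \eta_i:=\eta(m-1,k,\varepsilon_i/2),\qquad \varepsilon_{i-1}:=\frac{\theta_i\eta_i}{3}.$$
Put also $\alpha:=\varepsilon_{-1}/2$ and $\eta:=\alpha^2/4$. Then
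$$\eta<\alpha\quad\text{and}\quad 2\alpha\le\varepsilon_{i-1}\le\min\{\theta_i,\eta_i\}\qquad(0\le i\le k).$$

*Step 1: averaging.* Extend $g$ continuously to a map $K\to\eta\mathbb B^m$. The inequality $|A_\xi(g(\xi))|<\alpha$ holds on a neighborhood of $K_0$. For $\xi\notin K_0$, Lemma 2.3 with $r=\beta=\alpha/2$ gives $y\in\alpha\mathbb B^m$ with $|A_\xi(y)|<\alpha$. The same $y$ works on a neighborhood of $\xi$ disjoint from $K_0$.

Triangulate $(K,K_0)$ so that each vertex star lies in one of these neighborhoods, and let $\lambda_j$ be the barycentric coordinates. To each vertex $j$ there corresponds a map $z_j:K\to\alpha\mathbb B^m$, either $g$ or a constant, such that $|A_\xi(z_j(\xi))|\le\alpha$ whenever $\lambda_j(\xi)>0$. Define on $K$ the continuous functions
$$x:=\sum_j\lambda_jz_j,\qquad \ell:=\sum_j\lambda_j|z_j-x|.$$
Then $|x|\le\alpha$, $\ell\le2\alpha$, and $x=g$ on $K_0$.

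Fix $\xi$ and omit it from the notation. If $\lambda_j>0$, admissibility gives
$$\langle A(y),z_j-y\rangle\le(\alpha+\eta)|z_j-y|\le2\alpha\big(|z_j-x|+|y-x|\big)\qquad\text{for all }y\in\mathbb B^m.$$
Averaging over $j$ we obtain
$$\langle A(y),y-x\rangle\ge-2\alpha\big(\ell+|y-x|\big).\tag{3.1}$$
Since $|A(y)|\le1$ and $2\alpha\le 1$, the same inequality shows that the numbers $a_j:=\lambda_j\langle A(y),z_j-x\rangle$ satisfy
$$a_j\le\lambda_j\big(2\alpha|z_j-x|+2|y-x|\big).$$
These upper bounds are nonnegative, and $\sum_ja_j=0$. Hence each $|a_j|$ is at most the sum of the upper bounds:
$$\lambda_j\,|\langle A(y),z_j-x\rangle|\le2\alpha\ell+2|y-x|.\tag{3.2}$$

*Step 2: a finer triangulation.* Consider the compact set $K':=\{\xi:|A_\xi(x(\xi))|\ge2\alpha\}$, which is disjoint from $K_0$. On $K'$ we have $\ell>0$, since $\ell=0$ forces $x=z_j$ for all $j$ with $\lambda_j>0$. At most $k+1$ of the $\lambda_j$ are nonzero at a point. So we can subdivide the triangulation in such a way that each simplex $\Delta$ meeting $K'$ has an index $j$ with
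$$\lambda_j|z_j-x|>\frac{\ell}{k+2}>0\qquad\text{on }\Delta.\tag{3.3}$$
The functions $\lambda_j$, $z_j$, $x$ and $\ell$ are left unchanged.

Let $L\supset K_0$ be the union of the simplices disjoint from $K'$, and put $z:=x$ on $L$. We extend $z$ to the union of $L$ and the $i$-skeleton, successively for $i=0,\dots,k$, so that on this union
$$|A_\xi(z(\xi))|\le\varepsilon_i\quad\text{and}\quad|z(\xi)-x(\xi)|\le\varepsilon_i\,\ell(\xi).\tag{3.4}$$
On $L$ these inequalities hold with $i=-1$.

*Step 3: extension over a simplex.* Let $\Delta$ be an $i$-simplex not contained in $L$, and take $j$ as in (3.3). The unit vector $e:=(z_j-x)/|z_j-x|$ is continuous on $\Delta$, and (3.2) gives
$$|\langle A(y),e\rangle|\le(k+2)\Big(2\alpha+\frac{2|y-x|}{\ell}\Big).\tag{3.5}$$
As $\Delta$ is contractible, there is a continuous family of linear isometries $Q_\xi:\mathbb R^{m-1}\to e(\xi)^\perp$. On the boundary of $\Delta$ write
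$$z=x+\ell\,(se+\theta_iQw_0).$$
By (3.4) for $i-1$ we have $|s|\le\varepsilon_{i-1}$ and $|w_0|\le\varepsilon_{i-1}/\theta_i\le\eta_i$. Extend $s$ continuously to $\Delta$ with the same bound. For $\xi\in\Delta$ and $w\in\mathbb B^{m-1}$ put
$$Y(w):=x+\ell\,(se+\theta_iQw),\qquad \tilde A(w):=Q^*A(Y(w)).$$
We have $|Y(w)-x|\le2\theta_i\ell$, and in particular $Y(w)\in\mathbb B^m$.

The map $\tilde A$ takes values in $\mathbb B^{m-1}$. It satisfies the first admissibility inequality with the constant $\eta\le\eta_i$, because that inequality is invariant under rescaling of the variable. By (3.1),
$$\theta_i\ell\,\langle\tilde A(w),w\rangle=\langle A(Y),Y-x\rangle-\ell s\langle A(Y),e\rangle\ge-(4\alpha+\varepsilon_{i-1})\ell\ge-\theta_i\eta_i\ell .$$
So $\tilde A$ is $\eta_i$-admissible. Moreover $|\tilde A(w_0)|\le\varepsilon_{i-1}\le\eta_i$ on the boundary of $\Delta$.

By the induction hypothesis, $w_0$ extends to a continuous $w:\Delta\to\mathbb B^{m-1}$ with $|\tilde A(w)|\le\varepsilon_i/2$. Put $z:=Y(w)$. Then $|z-x|\le2\theta_i\ell\le\varepsilon_i\ell$, and by (3.5) the remaining component of $A(z)$ satisfies
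$$|\langle A(z),e\rangle|\le(k+2)(2\alpha+4\theta_i)\le5(k+2)\theta_i=\varepsilon_i/2 .$$
Thus (3.4) holds on $\Delta$.

For $i=k$ we obtain $|A_\xi(z(\xi))|\le\varepsilon$ and $|z|\le3\alpha\le\varepsilon$ on all of $K$. □

Extension over successive skeleta is the classical method of finite-dimensional selection theory, see Michael [17]. In that theory local connectedness of the values is a hypothesis. Here it is replaced by (3.2) and the induction on $m$.

## 4 The Graph of a Submonotone Operator

**Theorem 4.1** *Let $A$ be a submonotone operator on an open set $U\subset\mathbb R^d$, let $\Lambda$ be its graph and $\pi:\Lambda\to U$ the projection. Then $\Lambda$ is an ENR and a homology $d$-manifold. For every open $O\subset U$, the map $\pi:\pi^{-1}(O)\to O$ is a homotopy equivalence.*

*Proof* The set $\Lambda$ is locally compact, and $\pi$ is a proper surjection with convex fibers. So the last assertion follows from the first one and (T2).

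The first assertion is local in $U$. If $\chi\ge0$ is continuous with compact support in $U$, then $\chi A$ is submonotone, because
$$\langle\chi(x)p-\chi(y)q,x-y\rangle=\chi(x)\langle p-q,x-y\rangle+(\chi(x)-\chi(y))\langle q,x-y\rangle .$$
Take $\chi$ equal to a small positive constant near a given point, and extend $\chi A$ periodically. We may thus assume that $A$ is defined on a flat torus $\mathbb T$, with values in $\frac12\mathbb B^d$. By compactness there is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for nearby $x,y$,
$$\langle p-q,x-y\rangle\ge-\omega(|x-y|)\,|x-y|,\qquad p\in A(x),\ q\in A(y).\tag{4.1}$$

Let $A_j$ be the convolution of a Borel selection of $A$ with a smooth probability density supported in $j^{-1}\mathbb B^d$. Each $A_j$ satisfies (4.1), and its graph $\Lambda_j\subset\mathbb T\times\mathbb B^d$ is a torus. We check the hypotheses of (T1).

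If $x_j\to x$, every cluster point of $A_j(x_j)$ lies in $A(x)$, since $A$ is usc with compact convex values. Conversely, let $(x,p)\in\Lambda$ and $r:=j^{-1/2}$. For $|y-x|=r$, averaging (4.1) gives
$$\langle A_j(y)-p,y-x\rangle\ge-2r\,\omega(2r)-j^{-1}.$$
By Lemma 2.3 there is $y$ with $|y-x|\le r$ and $|A_j(y)-p|\le2\omega(2r)+r$. Hence $\Lambda_j\to\Lambda$ in the Hausdorff metric.

Now fix $\varepsilon\in\,]0,1[$, put $\eta:=\eta(d,d+1,\varepsilon)$, and choose a small $r\in\,]0,1[$ with $\omega(2r)\le\eta$. For $(x_0,p_0)\in\Lambda_j$, the map
$$y\mapsto A_j(x_0+ry)-p_0$$
vanishes at $0$ and is therefore $\eta$-admissible by (4.1). The closed ball of $\Lambda_j$ with center $(x_0,p_0)$ and radius $\eta r/2$ lies in a compact polyhedron $K_0\subset\Lambda_j$ contained in the concentric ball of radius $\eta r$. Apply Theorem 3.1 to the cone $K$ over $K_0$, to the constant family given by the above map, and to $g(x,p):=(x-x_0)/r$. The map
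$$\xi\mapsto\big(x_0+rz(\xi),\,A_j(x_0+rz(\xi))\big)$$
contracts $K_0$ inside the $2\varepsilon$-ball of $\Lambda_j$. The numbers $\eta$ and $r$ depend neither on $j$ nor on $(x_0,p_0)$, so (T1) applies. □

Submonotonicity is essential. The mapping on $\mathbb R$ given by $A(x)=\{\sin(1/x)\}$ for $x\ne0$ and $A(0)=[-1,1]$ is usc with compact convex values, and its graph is not locally connected. Nor can one hope for a Lipschitz manifold as in [18, 20], since every continuous single-valued map is submonotone.

**Corollary 4.1** *In the setting of Theorem 4.1, let $\bar p$ belong to the boundary of $A(\bar x)$ in $\mathbb R^d$. For every neighborhood $N$ of $(\bar x,\bar p)$ in $\Lambda$, the set $\pi(N)$ contains an arc starting at $\bar x$.*

*Proof* We may assume that $N$ is open and path connected. The $d$-th local homology group of a convex subset of $\mathbb R^d$ vanishes at each of its boundary points, whereas that of $\Lambda$ is $\mathbb Z$. So $N$ is not contained in $\{\bar x\}\times A(\bar x)$. Thus $\pi(N)$ contains a path from $\bar x$ to a different point, and hence an arc with the same endpoints. □

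For a semiconcave function $u$, let $D^*u(x)$ be the set of limits of sequences $\nabla u(x_n)$ with $x_n\to x$. The mapping $D^*u$ has closed graph and nonempty values, and $\partial^+u=\operatorname{conv}D^*u$ [9, Section 3.3].

**Corollary 4.2** *Let $u$ be locally semiconcave, with an arbitrary modulus, on an open subset of $\mathbb R^d$. If*
$$\operatorname{bd}\partial^+u(\bar x)\setminus D^*u(\bar x)\ne\emptyset,\tag{4.2}$$
*then there is an arc $\gamma$ with $\gamma(0)=\bar x$ and $\inf_s\operatorname{diam}\partial^+u(\gamma(s))>0$.*

*Proof* Take $\bar p$ in the set (4.2), and let $2\delta>0$ be the distance from $(\bar x,\bar p)$ to the graph of $D^*u$. Let $N$ consist of the points of the graph of $\partial^+u$ at distance greater than $\delta$ from the graph of $D^*u$. Then $\operatorname{diam}\partial^+u(x)>\delta$ for $x\in\pi(N)$. Apply Corollary 4.1 to $-\partial^+u$. □

Condition (4.2) is that of Albano and Cannarsa [2], who obtain a Lipschitz arc when the modulus is linear.

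**Corollary 4.3** *Let $H(t,x,p)$ be continuous, and strictly convex in $p$. Let $u$ be locally semiconcave with an arbitrary modulus, and assume that $u_t+H(t,x,\nabla_xu)=0$ wherever $u$ is differentiable. Then every point of nondifferentiability of $u$ is the initial point of an arc of such points.*

*Proof* At such a point $(t,x)$, the set $D^*u(t,x)$ has at least two elements $(\tau,p)$, and all its elements satisfy $\tau+H(t,x,p)=0$. The midpoint of two of them lies in $\partial^+u(t,x)$ and satisfies $\tau+H(t,x,p)<0$. Decreasing $\tau$ until the boundary of $\partial^+u(t,x)$ is reached gives (4.2). □

## 5 Topology of the Singular Set of the Infimum Time Function

Put $\mathcal R:=\{(x,b):x\in\Omega,\ b\in V(x)\}$. The next lemma does not require $G$ to be smooth.

**Lemma 5.1** *Consider either of the following situations.*

*(i) $f=\psi_C$, the set $O$ is a bounded component of $\mathbb R^d\setminus C$, and $Z$ is a relatively closed subset of $\{(x,b)\in\mathcal R:x\in O\}$ such that $(x,b)\in Z$ implies $(x-sb,b)\in Z$ for $0\le s<T_C(x)$.*

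*(ii) $O$ is an open ball with $\operatorname{cl}O\subset\Omega$, and $Z=\{(x,b)\in\mathcal R:x\in O,\ \kappa(x,b)>0\}$. Here $\kappa(x,b):=T_f(x)+s-T_f(x+sb)\ge0$, where $s>0$ is determined by $x+sb\in\operatorname{bd}O$.*

*Then $H_c^*(Z;\mathcal L)=0$ for every local coefficient system $\mathcal L$ on $Z$.*

*Proof* Let $\tau(x,b)$ be the first $s>0$ with $x-sb\notin O$. This function is continuous on $Z$; in case (i) it equals $T_C(x)$. Put
$$\Phi(x,b,t):=\big(x-t\,\tau(x,b)\,b,\ b\big),\qquad (x,b)\in Z,\ 0\le t<1 .$$
The map $\Phi$ takes values in $Z$. In case (ii) this follows from Lemma 2.1, which also shows that $\Phi$ preserves $\kappa$.

We claim that $\Phi$ is proper. Let $\Phi(x_n,b_n,t_n)\to(x,b)\in Z$. Along a subsequence, $x_n\to x'\in\operatorname{cl}O$ and $t_n\to t\in[0,1]$. Moreover $x'=x+sb$ and $T_f(x')=T_f(x)+s$ for some $s\ge0$. We have $x'\notin\operatorname{bd}O$: in case (i) because $T_C(x')>0$, and in case (ii) because $\kappa(x,b)>0$. Therefore $(x',b)\in Z$, by closedness in case (i), and because $\kappa(x',b)=\kappa(x,b)$ in case (ii). Finally $t<1$, since $x\in O$. This proves the claim.

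The identity of $Z$ is thus the composition of the proper maps $Z\to Z\times[0,1[$, $(x,b)\mapsto(x,b,0)$, and $\Phi$. The system $\Phi^*\mathcal L$ is constant along the intervals, and $H_c^*([0,1[)=0$. Hence $H_c^*(Z\times[0,1[\,;\Phi^*\mathcal L)=0$, and the conclusion follows. □

Assume now that $G$ is smooth, and let $\Lambda$ be the graph of $D$. By Lemma 2.2, the conclusions of Theorem 4.1 hold for $\Lambda$. We identify $(x,b)\in\mathcal R$ with $(x,\nabla\rho_G(b))\in\Lambda$. Since $G^o$ is strictly convex,
$$\Lambda^s:=\Lambda\setminus\mathcal R=\{(x,p)\in\Lambda:p\in\operatorname{int}G^o\}.$$
This set is open in $\Lambda$, and $\pi(\Lambda^s)=\Sigma$. By uniform continuity of $\nabla\rho_G$ on $\operatorname{bd}G$, each compact subset of $\Lambda^s$ projects into some $\Sigma_\lambda$. We write $\Lambda_O$ and $\Lambda_O^s$ for the parts lying over an open set $O$.

**Theorem 5.1** *Assume that $G$ is smooth, and let $\bar x\in\Sigma$.*

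*(a) Every neighborhood $O$ of $\bar x$ contains a neighborhood $O'$ such that any two points of $\Sigma\cap O'$ are joined by a path in $\Sigma_\lambda\cap O$, for some $\lambda>0$ depending on the points. In particular, $\Sigma$ is locally path connected.*

*(b) If $V(\bar x)=\operatorname{bd}G$, then $\bar x$ is isolated in $\Sigma$. Otherwise $\bar x$ is the initial point of an arc in some $\Sigma_\lambda$.*

*Proof* (a) We may take $O$ and $Z$ as in Lemma 5.1(ii). The set $E:=\{(x,b)\in\mathcal R:x\in O,\ \kappa(x,b)=0\}$ is closed in $\Lambda_O$. So $N:=\Lambda_O\setminus E$ is an ENR homology manifold, $Z$ is closed in $N$, and $N\setminus Z=\Lambda_O^s$. By (T3) and Lemma 5.1, the map $H_0(\Lambda_O^s)\to H_0(N)$ is an isomorphism.

No point of $E$ lies over $\bar x$. Indeed, Lemma 2.1 applied at $\bar x+sb\in\operatorname{bd}O$ would then give $V(\bar x)=\{b\}$. Since $\pi$ is proper, $\Lambda_{O'}\subset N$ for a small ball $O'$ around $\bar x$. The set $\Lambda_{O'}$ is path connected by Theorem 4.1. Hence any two points of $\Lambda_{O'}^s$ are joined by a path in $\Lambda_O^s$, and it remains to project this path.

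(b) If $V(\bar x)=\operatorname{bd}G$, every nearby $x\neq\bar x$ has the form $\bar x-sb$ with $b\in V(\bar x)$, and Lemma 2.1 applies. Otherwise the closed set $D(\bar x)$ meets the connected set $\operatorname{int}G^o$ without containing it. It therefore has a boundary point $\bar p\in\operatorname{int}G^o$. Apply Corollary 4.1 with a compact neighborhood of $(\bar x,\bar p)$ in $\Lambda^s$. □

**Theorem 5.2** *Assume that $G$ is smooth, that $f=\psi_C$, and that $O$ is a bounded component of $\mathbb R^d\setminus C$.*

*(a) The map $\pi:\Lambda_O^s\to O$ induces isomorphisms in singular homology, with coefficients in any local system on $O$. In particular, $\Sigma\cap O$ is path connected and $\pi_1(\Sigma\cap O)\to\pi_1(O)$ is onto.*

*(b) The inclusions induce an isomorphism*
$$\varinjlim_{\lambda\downarrow0}H_*(\Sigma_\lambda\cap O)\cong H_*(O).$$

*Proof* (a) Apply Lemma 5.1(i) to $Z=\mathcal R\cap\Lambda_O$. By (T3), $H_*(\Lambda_O,\Lambda_O^s;\mathcal L)=0$ for every local system $\mathcal L$. Since $\Lambda_O\to O$ is a homotopy equivalence, the first assertion follows. In degree $0$ it shows that $\Lambda_O^s$ is path connected. A map inducing isomorphisms in homology for all local coefficients is onto on $\pi_1$ [13]. Finally, $\pi$ factors through its image $\Sigma\cap O$.

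(b) Compact subsets of $\Lambda_O^s$ project into the sets $\Sigma_\lambda$, so we have maps
$$H_*(\Lambda_O^s)\longrightarrow\varinjlim H_*(\Sigma_\lambda\cap O)\longrightarrow H_*(O),$$
whose composition is an isomorphism by (a). It suffices to prove that the first map is onto. For this we show that any continuous $g:K\to\Sigma_\lambda\cap O$, with $K$ a compact polyhedron, is homotopic within some $\Sigma_{\lambda'}\cap O$ to a map that lifts to $\Lambda_O^s$.

By compactness and strict convexity of $G^o$ there is $c>0$ such that
$$M(\xi):=D(g(\xi))\cap(1-c)G^o\neq\emptyset\qquad\text{for all }\xi\in K.$$
The mapping $M$ is usc with compact convex values, and $\Gamma:=\{(g(\xi),p):\xi\in K,\ p\in M(\xi)\}$ is a compact subset of $\Lambda_O^s$.

For each integer $n\ge1$, a partition of unity gives a continuous map $p_n$ on $K$ such that $p_n(\xi)$ is a convex combination of points of sets $M(\xi')$ with $\xi'$ within distance $1/n$ of $\xi$. Define $p_t$ for real $t\ge1$ by linear interpolation. If $\xi_n\to\xi$ and $t_n\to\infty$, all cluster points of $p_{t_n}(\xi_n)$ lie in $M(\xi)$. Hence the distance from $(g(\xi),p_t(\xi))$ to $\Gamma$ tends to $0$ uniformly as $t\to\infty$.

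Let $r$ be a retraction onto $\Lambda$ of a neighborhood of $\Lambda$ in $\mathbb R^{2d}$, which exists by Theorem 4.1. For $t$ greater than or equal to some $t_0$, the maps $h_t:=r(g,p_t)$ are defined and take values in a fixed compact subset of $\Lambda_O^s$. Moreover $\pi\circ h_t\to g$ uniformly. So the maps $\pi\circ h_t$, completed by $g$ at $t=\infty$, form the required homotopy. □

Theorems 5.1 and 5.2 apply in particular to every $\ell_q$ norm with $1<q<\infty$. For $q\ne2$ these norms are not covered by the hypotheses of [3, 7, 16]. When $G$ has corners, duality can still be applied in $O$ itself, with a weaker conclusion.

**Theorem 5.3** *Let $G$ be strictly convex but not necessarily smooth, let $f=\psi_C$, and let $O$ be a bounded component of $\mathbb R^d\setminus C$. Then the inclusion $\Sigma\cap O\to O$ induces isomorphisms in integral Čech cohomology. In particular, $\Sigma\cap O$ is connected.*

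*Proof* Let $U$ be open with $\Sigma\cap O\subset U\subset O$. On $O\setminus\Sigma$ we have $V(x)=\{b(x)\}$ with $b$ continuous. Put
$$F:=\{x-sb(x):x\in O\setminus U,\ 0\le s<T_C(x)\}.$$
This set is disjoint from $\Sigma$ by Lemma 2.1.

It is also closed in $O$. Indeed, let $x_n-s_nb(x_n)\to y\in O$, where we may assume $x_n\to x$ and $s_n\to s$. Then $T_C(x)=T_C(y)+s>s$, so $x\in O\setminus U$ and $y=x-sb(x)\in F$.

Thus $F$ is homeomorphic to a set $Z$ as in Lemma 5.1(i). By (T3) applied in $O$, the inclusion $O\setminus F\to O$ is an isomorphism in homology, and hence in cohomology. Since $\Sigma\cap O\subset O\setminus F\subset U$, the sets $O\setminus F$ are cofinal among the open neighborhoods of $\Sigma\cap O$. The Čech cohomology of a subset of a metric space is the direct limit of that of its neighborhoods [21, Section 6.6], and the theorem follows. □

Smoothness of $G$ is essential for the use of Theorem 4.1. In $\mathbb R^2$ take $\rho_G(x)=|x|+|x_2|$, $\varphi(s)=\int_0^s\sin(1/t)\,dt$ and $C=\{x:x_1+\varphi(x_2)\le0\}$. Then $G$ is strictly convex and $T_C(x)=x_1+\varphi(x_2)$ outside $C$, so the graph of the Clarke subdifferential of $T_C$ is not locally connected. We do not know whether Theorem 5.1 itself remains true for nonsmooth $G$.

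The homotopy type also remains open. By Theorem 5.2(a) and [13], the kernel of $\pi_1(\Lambda_O^s)\to\pi_1(O)$ is a perfect group, and $\Lambda_O^s\to O$ is a homotopy equivalence exactly when this kernel is trivial. We do not know whether it is trivial for every smooth strictly convex $G$.
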